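\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title{\bf A Pathwise Proof of Existence for Dependent Quantile Pyramids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependent quantile pyramids give a prior on non-crossing quantile regression curves, provided that the infinite pyramid exists. An and MacEachern proved that it does whenever the specified quantile levels are dense, using compactness of a space of laws on distribution functions and Kolmogorov's extension theorem. We give a proof that uses neither. The limit is defined by a one-line formula on the original probability space. It differs from each finite pyramid by at most the largest gap between that pyramid's quantile levels, at every outcome and every covariate value. The full existence theorem follows from this bound.
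\end{abstract}

\section{Introduction}

\subsection{Quantile Regression and Quantile Pyramids}

Quantile regression (QR), due to \citet{kb}, describes how the quantiles of a response change with covariates. Curves fitted separately at several quantile levels may cross. A Bayesian remedy is to place a prior on the whole conditional quantile function.

The \textit{quantile pyramid} (QP) of \citet{hw} is such a prior for one distribution. It draws the median, then the quartiles, and so on, each new quantile falling between its neighbors. \citet{rdf} allowed non-dyadic quantile levels and used independent pyramids for linear QR. \citet{am} allowed non-binary splits and let the splitting weights be stochastic processes in the covariate. The result is a process of \textit{dependent quantile pyramids} (DQPs).

\subsection{Existence of the limit}
\label{sec:earlier}

A pyramid with finitely many levels is an explicit function of its weights, but the infinite pyramid calls for an existence proof. For a single dyadic pyramid, \citet[Section 2.2]{hw} give two. One uses martingales and is presented for weights with mean $1/2$. The other uses tightness and requires the largest gap between the random quantiles to vanish in probability.

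\citet[Theorem 2]{am} need neither condition. Assuming that the quantile levels are dense in $[0,1]$, they show that
\begin{enumerate}
\item[(a)] on each finite set $S$ of covariate values, the joint laws of the finite pyramids converge to the law of a random element, the DQP on $S$; and
\item[(b)] these limits are the finite-dimensional distributions of one stochastic process indexed by the whole covariate space.
\end{enumerate}
Their Theorem 1 is the case of one covariate value. Their proof, the only one we know in this generality, first shows that the laws form a Cauchy sequence in the Prokhorov metric. A limit is then obtained from three compactness results: for distribution functions on $[0,1]$, for finite products, and for probability measures on a compact space \citep{par}. Finally, the limits for different $S$ are joined by Kolmogorov's extension theorem, applied with distribution-valued coordinates.

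\subsection{Our contribution}

We prove (a) and (b) by writing the limit down. If $q_x(\tau)$ is the quantile drawn for level $\tau$ at covariate value $x$, and $\T$ is the set of all specified levels, the limiting distribution function is
\[
F_x(y)=\sup\{\tau\in\T: q_x(\tau)\le y\}.
\]
With the limit in hand, no compactness or completeness theorem is needed to find one. Since the formula defines every $F_x$ on the same probability space, there are no consistency conditions to check and no extension theorem to apply. What remains is to compare two suprema and to recall that a pointwise limit of random variables is a random variable. The conclusion is also stronger than (a) and (b), as convergence holds at every outcome, uniformly in $x$ and $y$.

The ingredients have precedents. The formula is the usual inversion of a quantile function, recalled by \citet[Section 1]{hw}, restricted to the specified levels. The same device appears in the standard proof of Urysohn's lemma. Building a random distribution function one realization at a time by recursive subdivision goes back to \citet{df}. Trapping two monotone functions between consecutive levels is familiar from the Glivenko--Cantelli theorem, and \citet[Lemmas 1 and 2]{am} use it, with an inclusion of events, to compare two finite pyramids. We apply these two observations to the explicit limit instead, and prove them in full.

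Section~\ref{sec:model} sets out the construction, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} comments on their scope.

\section{Dependent Quantile Pyramids}
\label{sec:model}

We first describe the finite pyramids of \citet{am} and then define their proposed limit. Throughout, $\sup\emptyset=0$.

\subsection{Notation}

Let $\X$ be an arbitrary set of covariate values. Fix finite subsets $\{0,1\}=\T_0\subset\T_1\subset\cdots$ of $[0,1]$, where $\T_m$ holds the endpoints and the quantile levels specified in the first $m$ levels of the pyramid. Put $\T=\bigcup_m\T_m$, and let $\delta_m$ be the largest gap between consecutive points of $\T_m$.

Start from $q_x(0)=0$ and $q_x(1)=1$. If $s<t$ are consecutive in $\T_{m-1}$ and $\tau_1<\cdots<\tau_K$ are the points of $\T_m$ strictly between them, set
\[
q_x(\tau_k)=q_x(s)+\{q_x(t)-q_x(s)\}\sum_{j=1}^{k}V_{x,j},\qquad k=1,\ldots,K.
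\]
Each such split has its own random weights $V_{x,1},\ldots,V_{x,K+1}$, which are nonnegative and sum to one.\footnote{If these constraints hold only almost surely for each $x$, reset each weight vector to equal weights on the null event where it violates them. Finitely many $x$ involve only countably many vectors, so no finite-dimensional distribution changes.} As in \citet[Section 3.2]{am}, all weights are defined on one probability space $(\Omega,\mathcal B,\mu)$. Their dependence, across splits and across $x$, is unrestricted. That paper takes the weights to be positive, while we also permit zeros.

Induction on $m$ gives the only two properties that the existence proof uses.
\begin{enumerate}
\item[(P1)] For each $x\in\X$ and $\omega\in\Omega$, the function $q_x$ is nondecreasing on $\T$, with $q_x(0)=0$ and $q_x(1)=1$.
\item[(P2)] For each $x\in\X$ and $\tau\in\T$, $q_x(\tau)$ is a random variable.
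\end{enumerate}

\subsection{Definition}

\begin{definition}
The $m$-level pyramid at $x$ is the function $Q_x^m$ on $[0,1]$ that agrees with $q_x$ on $\T_m$ and is linear in between. Its distribution function is
\begin{equation}
\label{eq:finite}
F_x^m(y)=\sup\{u\in[0,1]: Q_x^m(u)\le y\},\qquad y\in\mathbb R.
\end{equation}
\end{definition}

The set in (\ref{eq:finite}) is empty or an interval starting at $0$, so $F_x^m(y)$ is its length. Thus $F_x^m$ is the distribution function of $Q_x^m(U)$ for $U$ uniform on $[0,1]$, with $\omega$ held fixed. In particular, it belongs to the space $D$ of distribution functions supported in $[0,1]$. For positive weights it is the ordinary inverse of $Q_x^m$, as in \citet[Definition 2]{am}.

\begin{definition}
The infinite pyramid at $x$ is the function
\begin{equation}
\label{eq:limit}
F_x(y)=\sup\{\tau\in\T: q_x(\tau)\le y\},\qquad y\in\mathbb R.
\end{equation}
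\end{definition}

\section{Theoretical Results}
\label{sec:theory}

Appendix A lists the spaces and metrics, and Appendix B contains the proofs.

\subsection{The Limit of a Single Quantile Pyramid}

The first result is deterministic. If $y$ lies between the quantiles drawn for two consecutive levels of $\T_m$, then both (\ref{eq:finite}) and (\ref{eq:limit}) lie between those levels.

\begin{lemma}
\label{lem:bound}
For every $x\in\X$, $\omega\in\Omega$ and $m\ge 0$,
\[
\sup_{y\in\mathbb R}|F_x^m(y)-F_x(y)|\le\delta_m .
\]
If $\T$ is dense in $[0,1]$, then $\delta_m\to0$ and $F_x\in D$.
\end{lemma}

\subsection{Existence of the Process}

The bound $\delta_m$ depends on neither $x$ nor $\omega$, so it passes directly to joint laws. For finite $S\subset\X$, write $F_S^m=(F_x^m)_{x\in S}$ and $F_S=(F_x)_{x\in S}$.

\begin{theorem}
\label{thm:main}
Let $\T$ be dense in $[0,1]$. For every nonempty finite $S\subset\X$, the maps $F_S^m$ and $F_S$ are random elements of $D^S$ on $(\Omega,\mathcal B,\mu)$, and their laws $\mu_S^m$ and $\mu_S$ satisfy
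\[
d_P(\mu_S^m,\mu_S)\le\delta_m\longrightarrow0 .
\]
Consequently, $\{F_x,\,x\in\X\}$ is a $D$-valued stochastic process whose finite-dimensional distributions are the limits of those of the finite pyramids.
\end{theorem}

This gives (a) and (b) of Section~\ref{sec:earlier}, and a one-point $\X$ gives the existence of a single QP. \citet{am} state convergence through the largest Prokhorov distance between the marginal laws at $x\in S$. That quantity is also at most $\delta_m$, by the theorem applied to singletons.

\subsection{Quantiles of the Limit}

The next result is not needed for existence. It identifies the QR curves of the limit process.

\begin{corollary}
\label{cor:quantiles}
Let $\T$ be dense in $[0,1]$. For $0<u<1$, the quantile function $Q_x(u)=\inf\{y:F_x(y)\ge u\}$ is given by
\[
Q_x(u)=\sup\{q_x(\tau):\tau\in\T,\ \tau<u\}.
\]
If the weights are positive, then $F_x$ is continuous and $F_x(q_x(\tau))=\tau$ for every $\tau\in\T$.
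\end{corollary}

Each $Q_x(u)$ is therefore a random variable, being a countable supremum, and the curves $x\mapsto Q_x(u)$ do not cross. The pair $(Q_x,F_x)$ is related as in \citet[Definition 4]{am}. When $F_x$ is flat at height $\tau$, the drawn value $q_x(\tau)$ is a $\tau$-quantile but need not be the smallest one.

\section{Discussion}
\label{sec:discussion}

The infinite pyramid is an explicit function of the weights, just as the finite pyramids are. Its existence rests on monotonicity of the drawn quantiles and denseness of their levels.

Uniformity in $x$ also gives information about sample paths. Suppose that $\X$ is a topological space and that, at a given $\omega$, every weight is continuous in $x$. The continuity step in the proof of Theorem~\ref{thm:main} shows that $x\mapsto F_x^m$ is continuous in the L\'evy metric. For dense $\T$, the uniform limit $x\mapsto F_x$ is then continuous too. Continuity of $Q_x(u)$ in $u$ does require further conditions on the weights, such as those of \citet[Section 2.2]{hw}.

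\section*{Appendix A}

\begin{itemize}
\item $D$ := the nondecreasing, right-continuous functions on $\mathbb R$ that equal $0$ on $(-\infty,0)$ and $1$ on $[1,\infty)$
\item $d_L(F,G)$ := the L\'evy metric on $D$, the infimum of the $\alpha>0$ such that
\[
F(y-\alpha)-\alpha\le G(y)\le F(y+\alpha)+\alpha\quad\text{for all }y;
\]
by monotonicity, $d_L(F,G)\le\sup_y|F(y)-G(y)|$
\item $d_S(F,G)$ := $\max_{x\in S}d_L(F_x,G_x)$, the metric on $D^S$, which carries its Borel $\sigma$-field
\item $A_\alpha$ := $\{G\in D^S:d_S(G,A)<\alpha\}$, for $A\subset D^S$
\item $d_P(\nu,\nu')$ := the Prokhorov metric, the infimum of the $\alpha>0$ such that $\nu(A)\le\nu'(A_\alpha)+\alpha$ and $\nu'(A)\le\nu(A_\alpha)+\alpha$ for all Borel $A\subset D^S$
\end{itemize}

\section*{Appendix B}

\noindent{\bf Proof of Lemma~\ref{lem:bound}.}
Both functions equal $0$ for $y<0$ and $1$ for $y\ge1$. For $0\le y<1$, (P1) gives consecutive points $s<t$ of $\T_m$ with
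\[
Q_x^m(s)=q_x(s)\le y<q_x(t)=Q_x^m(t).
\]
Since $Q_x^m$ and $q_x$ are nondecreasing, the sets in (\ref{eq:finite}) and (\ref{eq:limit}) each contain $s$ and no number $\ge t$. Both suprema thus lie in $[s,t]$ and differ by at most $\delta_m$.

Now let $\T$ be dense. Given $N$, for all large $m$ the set $\T_m$ meets each of the intervals $((j-1)/N,\,j/N)$, $1\le j\le N$, and then $\delta_m\le2/N$. Hence $\delta_m\to0$. Uniform limits preserve monotonicity and right-continuity, so $F_x\in D$. $\blacksquare$

\vspace{1em}
\noindent{\bf Proof of Theorem~\ref{thm:main}.}
By Lemma~\ref{lem:bound}, $F_S$ takes values in $D^S$ and
\begin{equation}
\label{eq:sure}
d_S(F_S^m,F_S)\le\delta_m\to0\qquad\text{at every }\omega\in\Omega.
\end{equation}

Changing each $q_x(\tau)$, $\tau\in\T_m$, by at most $\eta$ while keeping (P1) changes $Q_x^m$ by at most $\eta$. By (\ref{eq:finite}), the new distribution function lies between $F_x^m(\cdot-\eta)$ and $F_x^m(\cdot+\eta)$, and so within L\'evy distance $\eta$ of $F_x^m$. Thus, by (P2), $F_S^m$ is a continuous function of finitely many random variables and is measurable. So is its pointwise limit $F_S$: for nonempty closed $C\subset D^S$, the set $\{F_S\in C\}$ is the zero set of the random variable $\lim_m d_S(F_S^m,C)$.

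For Borel $A$ and $\alpha>\delta_m$, (\ref{eq:sure}) gives $\{F_S^m\in A\}\subset\{F_S\in A_\alpha\}$ and $\{F_S\in A\}\subset\{F_S^m\in A_\alpha\}$. Taking probabilities yields $d_P(\mu_S^m,\mu_S)\le\delta_m$.

Finally, (\ref{eq:limit}) does not involve $S$. The family $\{F_x,\,x\in\X\}$ is therefore a single process on $(\Omega,\mathcal B,\mu)$, and its law on each $S$ is $\mu_S=\lim_m\mu_S^m$. $\blacksquare$

\vspace{1em}
\noindent{\bf Proof of Corollary~\ref{cor:quantiles}.}
If $F_x(y)\ge u$, then (\ref{eq:limit}) and (P1) give $q_x(\tau)\le y$ for every $\tau\in\T$ below $u$. The converse holds because $\T$ is dense. Hence $\{y:F_x(y)\ge u\}$ is the set of upper bounds of $\{q_x(\tau):\tau\in\T,\ \tau<u\}$, which proves the formula. With positive weights, $q_x$ is strictly increasing, so (\ref{eq:limit}) gives $F_x(q_x(\tau))=\tau$. Each $F_x^m$ is then continuous, and so is the uniform limit $F_x$. $\blacksquare$

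\end{document}
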